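# The Worst-Case Throughput of Crossbar Switches with FIFO Input Queues

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the exact worst-case cost of head-of-line blocking. A $K\times L$ crossbar switch with a single first-in first-out queue at each input can be made rate stable under all admissible traffic, whatever the order of the destinations, if and only if its speedup is at least $2-1/\min(K,L)$. Here the scheduler may read the destinations of the buffered cells. When the rate matrix and a sublinear bound on the burstiness are known, a randomized scheduler which reads only head-of-line destinations achieves rate stability in probability. These results follow from an explicit condition on the rate matrix, which is also necessary under uniform addressing. The main tool is a new inequality for closed product-form networks.**

***Index Terms*—Closed queueing networks, crossbar switches, head-of-line blocking, input queueing, log-concavity, speedup.**

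## I. Introduction

Kim and Makowski [9] used majorization to identify the best and the worst ways of loading a crossbar switch with output queueing. In that architecture stability depends only on the output loads. The search for the worst traffic becomes more pressing when cells wait at the *inputs* in first-in first-out (FIFO) order. A head-of-line (HOL) cell which loses a contention then blocks all the cells behind it, and stability itself depends on the traffic pattern.

For independent and uniformly distributed destinations, the throughput per port of a large $N\times N$ switch tends to $2-\sqrt2$ [7]. Under periodic traffic, a rotating arbiter can be held to a throughput of $1/N$ [1]. The usual remedy is to give up FIFO order and keep one queue for each input–output pair. Full throughput is then attainable [12], and with a speedup of two any maximal matching attains it [5].

In this paper we keep the FIFO queues, and we ask what can be guaranteed with no statistical assumption on the destinations. Consider $K$ inputs and $L$ outputs. Let $\boldsymbol\Lambda\equiv(\lambda_{k\ell})$ be a nonnegative matrix of rates, with input loads $\lambda_k\equiv\sum_\ell\lambda_{k\ell}$ and output loads $\rho_\ell\equiv\sum_k\lambda_{k\ell}$. We denote by $\mathcal R$ the set of such matrices for which $\rho_\ell\le1$, $\ell=1,\cdots,L$, and

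$$\sum_{\ell=1}^L\frac{\lambda_{k\ell}}{1-\rho_\ell+\lambda_{k\ell}}\le1,\qquad k=1,\cdots,K.\tag{1}$$

We show that one scheduler, which reads the destinations of the buffered cells, is rate stable for *every* arrival sequence whose long-run rates lie in $\mathcal R$ [Theorem 4]. Under uniform addressing, (1) is also necessary for such a guarantee [Theorem 5].

Long-run rates need not exist. Suppose only that the input loads, the output loads, and the total load are bounded by $\alpha$, $\beta$, and $c\ge\max(\alpha,\beta)$, up to sublinear bursts. Then the same scheduler is rate stable whenever

$$\alpha+\beta-\frac{\alpha\beta}{c}\le1.\tag{2}$$

With $N\equiv\min(K,L)$, we conclude that the largest port load which can always be carried is exactly $N/(2N-1)$. Equivalently, *a speedup of $2-1/N$ is necessary and sufficient for full throughput with FIFO input queues* [Theorem 6].

The closest earlier results come from scheduling theory. Emptying FIFO input queues is a job shop problem with unit operations, in which the inputs are jobs and the outputs are machines. Schedules within a constant factor of the largest load exist if no job visits a machine twice [10], a restriction which switch traffic does not meet. Without it, the factor $3/2$ is known for two machines [15], and the best general factor that we know of in the literature is $O(\log L/\log\log L)$ [2]. The $(2+\varepsilon)$-approximation given in [2] for fixed $L$ is measured against the optimal schedule, and does not bound that schedule by the loads.

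The constant itself has appeared before. The value $N/(2N-1)$ is the saturation throughput of the symmetric switch with exponential packet lengths [6], and our result says that no traffic is worse. The speedup $2-1/N$ also governs a different problem, the emulation of output queueing by input queues which are not FIFO [4].

The proof rests on an inequality of independent interest [Theorem 1]. In a closed network of processor-sharing stations, the mean cycle time of a customer is at most what it would be if the other customers were replaced by Poisson traffic with the same utilizations. Product forms are classical [8], and open and closed models are compared in [17]. The idea of scheduling a switch by emulating such a network is used in [16], with one queue for each input–output pair. Here the routes are arbitrary deterministic sequences, and we recover the product-form speeds by an entropy argument [Theorem 3]. That argument is in the spirit of Nash [13], and is related to the steering of incompressible flows in [3].

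Our results concern throughput. The bounds on queue size are large, and we make no claim of computational efficiency.

As for notation, $x^+\equiv\max(x,0)$, and distances between matrices are measured by the largest absolute entry. A fraction with numerator $\lambda_{k\ell}=0$ is read as zero. We shall use Prékopa's theorem [14]: if $f(\mathbf x,\mathbf z)$ is a nonnegative log-concave function, then $\int f(\mathbf x,\mathbf z)\,d\mathbf z$ is log-concave in $\mathbf x$.

## II. The Main Inequalities

Let $\mathbf Z=(Z_1,\cdots,Z_L)$ have independent exponential components with unit mean. For a nonnegative matrix $\boldsymbol\Lambda$ with no zero row, and for $\boldsymbol\tau$ in $\mathbb R_+^K$, set $y_k(\mathbf z)\equiv\tau_k+\sum_\ell\lambda_{k\ell}z_\ell$ and

$$G\equiv\mathbf E\Big[\prod_{j=1}^Ky_j(\mathbf Z)\Big],\qquad G_k\equiv\mathbf E\Big[\prod_{j\ne k}y_j(\mathbf Z)\Big],\qquad\theta_k\equiv\frac{G_k}{G}=\frac{\partial\log G}{\partial\tau_k}.\tag{3}$$

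These quantities have a queueing interpretation, although the proofs do not use it. Let $K$ customers circulate among $L$ processor-sharing stations. In each cycle, customer $k$ requires work $\lambda_{k\ell}$ from station $\ell$ and rests for a time $\tau_k$. Then $G$ is the normalizing constant in integral form [11], and $\theta_k$ is the number of cycles that customer $k$ completes per unit time. The utilization of station $\ell$ by the other customers is

$$u_{k\ell}\equiv\sum_{j\ne k}\theta_j\lambda_{j\ell}.$$

**Theorem 1:** For each $k=1,\cdots,K$, we have $u_{k\ell}<1$ whenever $\lambda_{k\ell}>0$, and

$$\frac1{\theta_k}\le\tau_k+\sum_{\ell=1}^L\frac{\lambda_{k\ell}}{1-u_{k\ell}}.\tag{4}$$

The sharp constant $2-1/N$ depends on the fact that $u_{k\ell}$ omits the load of customer $k$ itself. To obtain this, we examine the stations two at a time.

**Lemma 1:** Let $F$ be a log-concave probability density on $\mathbb R_+^L$ which is the product of a polynomial and $\exp(-\sum_\ell z_\ell)$. Set

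$$m_\ell\equiv\int z_\ell F,\qquad f_\ell\equiv\int_{z_\ell=0}F,\qquad f_{\ell i}\equiv\int_{z_\ell=0}z_iF,$$

where the last two integrals are over a face of the orthant. Then

$$m_\ell f_\ell\le1\quad\text{and}\quad m_\ell^2f_{\ell i}+m_i^2f_{i\ell}\le2m_\ell m_i,\qquad i\ne\ell.\tag{5}$$

*Proof:* By Prékopa's theorem, the function

$$\Psi(s,t)\equiv\int(z_\ell-s)^+(z_i-t)^+F(\mathbf z)\,d\mathbf z,\qquad s,t\ge0,$$

is log-concave. It is positive, and it is smooth up to the boundary since it equals a polynomial times $e^{-s-t}$. At the origin,

$$\Psi_s=-m_i,\quad\Psi_t=-m_\ell,\quad\Psi_{ss}=f_{\ell i},\quad\Psi_{st}=1,\quad\Psi_{tt}=f_{i\ell}.$$

The vector $(m_\ell,-m_i)$ is orthogonal to the gradient. Log-concavity therefore makes the Hessian form of $\Psi$ nonpositive at this vector, which is the second inequality in (5).

Similarly, $\psi(s)\equiv\int(z_\ell-s)^+F$ is log-concave, and $\psi(0)\psi''(0)\le\psi'(0)^2$ is the first inequality. □

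*Proof of Theorem 1:* Fix $k$, and apply Lemma 1 to the density

$$F(\mathbf z)\equiv G_k^{-1}e^{-\sum_\ell z_\ell}\prod_{j\ne k}y_j(\mathbf z).$$

With $W\equiv\sum_\ell\lambda_{k\ell}m_\ell>0$, we have $1/\theta_k=\int y_kF=\tau_k+W$.

By the product rule, the integral of $\partial(y_kF)/\partial z_\ell$ over the orthant is $(\sum_j\lambda_{j\ell}G_j-G)/G_k$. It also equals $-\int_{z_\ell=0}y_kF$. Equating the two expressions gives

$$(1-u_{k\ell})(\tau_k+W)=\lambda_{k\ell}+\tau_kf_\ell+\sum_{i\ne\ell}\lambda_{ki}f_{\ell i}.\tag{6}$$

In particular, $u_{k\ell}<1$ if $\lambda_{k\ell}>0$. Multiply (6) by $\lambda_{k\ell}m_\ell^2$ and sum over $\ell$. Pairing the terms $(\ell,i)$ and $(i,\ell)$, we see from (5) that the resulting right-hand side is at most

$$\sum_\ell\lambda_{k\ell}^2m_\ell^2+\tau_kW+2\sum_{\ell<i}\lambda_{k\ell}\lambda_{ki}m_\ell m_i=W(\tau_k+W).$$

Hence $\sum_\ell\lambda_{k\ell}m_\ell^2(1-u_{k\ell})\le W$. The Cauchy–Schwarz inequality now yields

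$$W^2\le\sum_\ell\lambda_{k\ell}m_\ell^2(1-u_{k\ell})\cdot\sum_\ell\frac{\lambda_{k\ell}}{1-u_{k\ell}}\le W\sum_\ell\frac{\lambda_{k\ell}}{1-u_{k\ell}},$$

and (4) follows. □

For $0<\alpha,\beta\le c$, let $\mathcal L(\alpha,\beta;c)$ denote the set of nonnegative $K\times L$ matrices with row sums at most $\alpha$, column sums at most $\beta$, and total sum at most $c$.

**Theorem 2:**

1) If $\boldsymbol\Lambda$ lies in $\mathcal R$ and has no zero row, then there exists $\boldsymbol\tau$ in $\mathbb R_+^K$ for which $\theta_1=\cdots=\theta_K=1$.

2) If $0<\alpha,\beta\le c$ and (2) holds, then $\mathcal L(\alpha,\beta;c)\subseteq\mathcal R$.

*Proof—Claim 1:* Since $G$ is a polynomial in $\boldsymbol\tau$ which is positive on $\mathbb R_+^K$, the function $\log G-\sum_k\tau_k$ attains its maximum there. At a maximizer, $\theta_k\le1$ for every $k$, with equality if $\tau_k>0$. It follows that $u_{k\ell}\le\rho_\ell-\lambda_{k\ell}$. If $\tau_k=0$, then (4) and (1) give $1/\theta_k\le1$, so equality holds in this case too.

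*Claim 2:* Condition (2) implies $\beta\le1$. The function $g(s)\equiv s/(1-\beta+\beta s)$, with $g(0)\equiv0$, is therefore concave and nondecreasing on $[0,1]$.

Fix $k$ and set $s_\ell\equiv\lambda_{k\ell}/\rho_\ell$, so that $1-\rho_\ell+\lambda_{k\ell}\ge1-\beta+\beta s_\ell$. Apply Jensen's inequality with weight $\rho_\ell/c$ at $s_\ell$ and the remaining weight at zero. This gives

$$\sum_\ell\frac{\lambda_{k\ell}}{1-\rho_\ell+\lambda_{k\ell}}\le\sum_\ell\rho_\ell\,g(s_\ell)\le c\,g\Big(\frac{\lambda_k}c\Big)\le\frac{\alpha}{1-\beta+\alpha\beta/c}\le1.\qquad\square$$

As in [9], the extremal case is the balanced one, in which an input has the same share of every loaded output.

## III. Nonblocking Switches with FIFO Input Queueing

Cells arrive at arbitrary times, finitely many in each bounded interval, and join the FIFO queues at their inputs. Let $A_{k\ell}(t)$ count the cells for output $\ell$ which arrive at input $k$ during $(0,t]$, and set $\mathbf A(t)\equiv(A_{k\ell}(t))$. In each time slot $[t,t+1)$, the scheduler transfers a set of HOL cells with distinct destinations. With $Q(t)$ denoting the total number of cells in the input queues, the switch is *rate stable* if $Q(t)/t\to0$.

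The schedulers that we construct use no information about future arrivals. A *HOL scheduler* is further restricted: it observes arrival times, but learns the destination of a cell only when that cell reaches the head of its queue. When a scheduler is randomized, the traffic is fixed independently of its random choices.

The cells which arrive during an interval of length $T$ form a *batch*. To *clear* a batch is to transfer all its cells, given that they are all present at the start. With time measured from the beginning of the interval, the batch is *$(\boldsymbol\Lambda,T,\sigma)$-regular* if

$$|A_{k\ell}(t)-\lambda_{k\ell}t|\le\sigma,\qquad0\le t\le T,\quad\text{for all }k,\ell.$$

**Theorem 3:** Fix $\boldsymbol\Lambda$ in $\mathcal R$, $T>0$, and $\sigma\ge1$. There is a randomized HOL scheduler, depending only on these data, which clears every batch in a number $U$ of slots with finite mean. For every $(\boldsymbol\Lambda,T,\sigma)$-regular batch,

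$$\mathbf E\big[(U-T)^+\big]\le CK^3(L\sigma)^{1/9}(T+L\sigma)^{8/9},\tag{7}$$

where $C$ is an absolute constant.

The idea is to move a token along the list of cells of each input, and to let the tokens at cells with a common destination share that output equally. This motion preserves a product-form measure, under which Theorem 2 provides the right mean speeds. A particular trajectory may nevertheless lock into a slow pattern. We therefore displace the tokens at random from time to time. Whenever the expected speeds are wrong, such a displacement must produce entropy, and only a logarithmic amount of entropy can be produced in all.

*Proof:* All constants implied by $O(\cdot)$ in this proof are absolute. A regular batch has at most $K(T+L\sigma)$ cells, so if $T<K^2L\sigma$, transferring one cell per slot gives (7). An input with $\lambda_k=0$ has at most $L\sigma$ cells, which can be transferred one by one at the end. We thus assume that $T\ge K^2L\sigma$ and that $\boldsymbol\Lambda$ has no zero row.

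Choose $\boldsymbol\tau$ as in Theorem 2, and set $d_k\equiv\lambda_k+\tau_k$ and

$$n\equiv\Big\lfloor\Big(\frac T{K^2L\sigma}\Big)^{1/4}\Big\rfloor,\qquad b\equiv\frac T{n^3},\qquad\Delta\equiv nb,\qquad B\equiv[0,b]^K.$$

Note that $b\ge nK^2L\sigma\ge1$ and $T=n^2\Delta$.

*Step 1 (Tracks):* Extend the list of cells of input $k$ in both directions by fictitious cells. For each $\ell$ with $\lambda_{k\ell}>0$, add a cell for output $\ell$ at every integer multiple of $1/\lambda_{k\ell}$ outside $(0,T]$.

Lay this list along the real line, with the first real cell starting at the origin. Each cell occupies an interval of the form $[a,a+1)$, labeled by its destination. It is followed by a gap of length $\tau_k/\lambda_k$, labeled $0$. There are thus $\lambda_k/d_k\le1$ cells per unit length.

For token positions $\mathbf x$ in $\mathbb R^K$, let $\nu_\ell(\mathbf x)$ count the tokens at points labeled $\ell$, and set

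$$\Phi(\mathbf x)\equiv\prod_{\ell=1}^L\nu_\ell(\mathbf x)!.$$

Let $\Phi_k$ be the same product with token $k$ removed. It does not depend on $x_k$, and

$$1\le\Phi_k\le\Phi\le K\Phi_k.\tag{8}$$

Suppose for a moment that the labels are independent, the $k$th having distribution

$$(\tau_k,\lambda_{k1},\cdots,\lambda_{kL})/d_k\tag{9}$$

on $\{0,1,\cdots,L\}$. Since $\mathbf E[Z_\ell^\nu]=\nu!$, the means of $\Phi$ and $\Phi_k$ are then $\bar\Phi=G/\prod_jd_j$ and $\bar\Phi_k=G_k/\prod_{j\ne k}d_j$. Consequently,

$$\bar\Phi_k/\bar\Phi=d_k\theta_k=d_k,\tag{10}$$

and $d_k\le1$ by (8).

For a regular batch, any string of consecutive cells of input $k$ contains $\lambda_{k\ell}u+O(\sigma)$ cells for each output $\ell$, with a common $u\ge0$. The label of a uniform point in any interval of length $b$ therefore has a distribution within $\ell_1$-distance $O(L\sigma/b)$ of (9).

By (8), changing the distribution of one label by $\delta$ in the $\ell_1$-norm changes the mean of $\Phi$ by a factor between $e^{-K\delta}$ and $e^{K\delta}$. The same argument applies to $\Phi_k$. Hence, on every translate of $B$, the Lebesgue averages of $\Phi$ and $\Phi_k$ are within a factor $e^{\pm\eta}$ of $\bar\Phi$ and $\bar\Phi_k$, where

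$$\eta=O(K^2L\sigma/b)=O(1/n).$$

Let $\mu(d\mathbf x)\equiv\Phi(\mathbf x)\,d\mathbf x$ and $v_k\equiv\Phi_k/\Phi$. In view of (10), any translates $B'$ and $B''$ of $B$ satisfy

$$\frac{\mu(B')}{\mu(B'')}\le e^{2\eta}\quad\text{and}\quad\frac1{\mu(B')}\int_{B'}v_k\,d\mu=d_k+O(1/n).\tag{11}$$

*Step 2 (Motion):* Let token $k$ move with speed $v_k(\mathbf x)$. This speed is $1/\nu_\ell$ at a point labeled $\ell\ge1$, and is one in a gap. All speeds lie in $[1/K,1]$, so the motion is uniquely defined and piecewise linear.

This motion preserves $\mu$. To see this, convolve $\Phi$ and $\Phi_k$ with the same smooth probability kernel of radius $\varepsilon$. The smooth field $(\Phi_k^\varepsilon/\Phi^\varepsilon)_k$ has components in $[1/K,1]$. Since $\partial\Phi_k^\varepsilon/\partial x_k=0$, Liouville's theorem shows that its flow preserves $\Phi^\varepsilon d\mathbf x$.

As $\varepsilon\to0$, any locally uniform limit of its trajectories has all coordinates increasing at rate at least $1/K$. Such a limit meets the hyperplanes of discontinuity only at isolated times, and follows the field $(v_k)$ between them. By the Arzelà–Ascoli theorem, the smoothed trajectories thus converge to those of the original motion. Dominated convergence, applied to continuous test functions with compact support, gives the invariance of $\mu$.

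*Step 3 (The scheduler):* The tokens start at the origin. The scheduler performs $n^2$ stages, each made of a jump followed by a run. It then transfers any remaining cells one per slot.

A *jump* from $\mathbf x$ begins by transferring, one per slot, all remaining real cells of each input $k$ whose intervals start at or before $x_k+b$. The labels on the cube $\mathbf x+B$ are now known. The new position is drawn from $\mu$ conditioned on this cube.

A *run* follows the motion of Step 2 for an independent exponential time with mean $\Delta$. When a token enters the interval of a real cell which has not yet been transferred, it sends a request to the destination of that cell. Each output serves its requests in order of receipt, one per slot. Requests still pending at the end of the run are withdrawn.

We check that a HOL scheduler can execute a run. Let $s_1\le s_2\le\cdots$ be the times of the requests to some output. Let $e_i$ be the time at which the token making the $i$th request leaves that cell, the motion being continued past the end of the run if necessary. These cells have unit length and share the output equally, so they are left in the order in which they were entered. Hence $e_i\ge s_j+i-j+1$ for $j\le i$. The $i$th request is served in the slot which begins at

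$$\max_{j\le i}\big(\lceil s_j\rceil+i-j\big)<e_i.$$

If the token enters its next cell at time $s\ge e_i$, that cell is therefore at the head of its queue by time $\lceil s\rceil$. It follows that the motion during $(t-1,t]$ can be computed at the integer time $t$, and that all transfers respect FIFO order.

At the end of a run, every real cell that a token has left has been transferred. A jump thus takes at most $K(b+2)$ slots. None of this requires regularity, so $U$ has finite mean for every batch. From now on the batch is regular.

*Step 4 (Mean speeds):* Consider $n$ consecutive stages starting from a fixed position $\mathbf X_0$. Stage $j$ jumps from $\mathbf X_{j-1}$ to $\mathbf X'_j$ and runs to $\mathbf X_j$. Define $\mathbf X'_{n+1}$ by one further jump.

For a random vector $\mathbf X$ with density $p$ relative to $\mu$, set $H(\mathbf X)\equiv-\mathbf E[\log p(\mathbf X)]$. The vectors below have bounded densities and finite means, so their entropies are finite. Let $p_j$ and $q_j$ denote the densities of $\mathbf X_j$ and $\mathbf X'_j$. Invariance of $\mu$ gives $\mathbf E[p_j(\mathbf X_j)/q_j(\mathbf X'_j)]\le1$, and Jensen's inequality yields

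$$H(\mathbf X_j)\ge H(\mathbf X'_j).\tag{12}$$

The pair $(\mathbf X_j,\mathbf X'_{j+1})$ has density $p_j(\mathbf x)\mathbf 1[\mathbf x'\in\mathbf x+B]/\mu(\mathbf x+B)$ relative to $\mu\otimes\mu$. Compare the conditional law of $\mathbf X_j$ given $\mathbf X'_{j+1}$ with $\mu$ conditioned on the cube $\mathbf X'_{j+1}-B$. The expected relative entropy of the first with respect to the second is

$$\kappa_j\equiv\mathbf E\Big[\log\frac{p_j(\mathbf X_j)\,\mu(\mathbf X'_{j+1}-B)}{q_{j+1}(\mathbf X'_{j+1})\,\mu(\mathbf X_j+B)}\Big]\le H(\mathbf X'_{j+1})-H(\mathbf X'_j)+2\eta,\tag{13}$$

by (11) and (12). Since $0\le v_k\le1$, Pinsker's inequality and (11) give

$$\big|\mathbf E[v_k(\mathbf X_j)]-d_k\big|\le\sqrt{\kappa_j/2}+O(1/n).\tag{14}$$

Now $H(\mathbf X'_1)=\log\mu(\mathbf X_0+B)\ge K\log b$. The components of $\mathbf X'_{n+1}-\mathbf X_0$ are nonnegative, with means at most $(n+1)b+n\Delta\le3n^2b$. Independent exponential components maximize differential entropy under these constraints, and $\Phi\le K^K$. Hence

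$$H(\mathbf X'_{n+1})\le K\log(3eKn^2b).$$

Summing (13), we obtain $\sum_{j=1}^n\kappa_j=O(K^2\log2n)$. By (14) and the Cauchy–Schwarz inequality,

$$\frac1n\sum_{j=1}^n\big|\mathbf E[v_k(\mathbf X_j)]-d_k\big|=O(\varepsilon_n),\qquad\varepsilon_n\equiv K\sqrt{\frac{\log2n}n}.\tag{15}$$

Because a run has exponential duration, the expected distance covered by token $k$ during the $j$th run is exactly $\Delta\,\mathbf E[v_k(\mathbf X_j)]$. Its expected distance over the $n$ runs is thus $n\Delta(d_k+O(\varepsilon_n))$, uniformly in $\mathbf X_0$.

*Step 5 (Counting slots):* Group the $n^2$ stages into $n$ blocks of $n$ stages, and let $R_k$ be the total distance covered by token $k$ during runs. Step 4 gives the conditional mean of the contribution of each block, given the earlier blocks. This contribution is at most the total duration of the runs in the block, so its conditional second moment is at most $2n^2\Delta^2$. By the orthogonality of martingale differences,

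$$\mathbf E|R_k-d_kT|\le O(T\varepsilon_n)+T\sqrt{2/n}=O(T\varepsilon_n).$$

Input $k$ has at most $\lambda_kT+L\sigma$ real cells, and its token has left at least $R_k\lambda_k/d_k-1$ cells behind. At most $L\sigma+1+|R_k-d_kT|$ of its cells therefore remain after the last stage.

The total duration of the runs has mean $T$ and standard deviation $T/n$. The jumps, together with the rounding of runs to whole slots, take at most $n^2(K(b+2)+1)=O(KT/n)$ slots. Since $KL\sigma\le T/n$, we conclude that

$$\mathbf E[(U-T)^+]=O(KT\varepsilon_n)=O(K^2Tn^{-4/9}).$$

The choice of $n$ now gives (7). □

## IV. Stability Results and Sharp Bounds

Let $\mathcal L$ be a compact set of rate matrices, and let $\sigma(t)\ge1$ be a nondecreasing function with $\sigma(t)=o(t)$. The traffic *conforms to $\mathcal L$ with envelope $\sigma$* if, for all sufficiently large $t$,

$$\operatorname{dist}\big(\mathbf A(t)-\mathbf A(s),\,(t-s)\mathcal L\big)\le\sigma(t),\qquad0\le s\le t.\tag{16}$$

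When $\mathcal L=\{\boldsymbol\Lambda\}$, such an envelope exists precisely when $\mathbf A(t)/t\to\boldsymbol\Lambda$, which is the assumption made in [5]. The Bernoulli traffic of [9] conforms almost surely, with $\sigma(t)=1+t^{2/3}$. Adversarial traffic with leaky-bucket constraints at the ports conforms to a set $\mathcal L(\alpha,\beta;c)$ with constant envelope.

The *gated scheduler* is defined as follows. Set $t_0\equiv0$ and $t_1\equiv1$. At time $t_j$, start clearing the batch which arrived during $(t_{j-1},t_j]$, using a shortest schedule. Let $t_{j+1}$ be the time at which this is completed, or $t_j+1$ if the batch is empty. This scheduler requires no knowledge of $\mathcal L$ or $\sigma$.

**Theorem 4:** Assume that the traffic conforms to a compact set $\mathcal L\subseteq\mathcal R$ with envelope $\sigma$.

1) The gated scheduler is rate stable.

2) If $\sigma$ is constant and $(1+\varepsilon)\mathcal L\subseteq\mathcal R$ for some $0<\varepsilon\le1$, then $Q(t)$ is bounded under the gated scheduler. If, in addition, $\mathcal L$ is a single matrix, then $\limsup_tQ(t)$ is bounded by a fixed polynomial in $K$, $L$, $\sigma$, and $1/\varepsilon$.

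3) If $\mathcal L=\{\boldsymbol\Lambda\}$, then there is a randomized HOL scheduler, depending only on $\boldsymbol\Lambda$ and $\sigma$, under which $Q(t)/t\to0$ in probability.

We first extend the clearing bound to rates which vary in time.

**Lemma 2:** Let $\mathcal L\subseteq\mathcal R$ be compact, and let $\delta>0$. There is a constant $C_\delta$, depending on $\mathcal L$ and $\delta$, with the following property. If a batch of duration $T$ satisfies (16) for all $0\le s\le t\le T$, with a constant $\sigma\ge1$, then it can be cleared in at most $(1+\delta)T+C_\delta\sigma$ slots.

*Proof:* Otherwise there is a sequence of batches which violate this bound with constants tending to infinity. A batch has at most $KL(T+\sigma)$ cells, so $\sigma/T\to0$ along the sequence. By (16), a subsequence of the functions $t\mapsto\mathbf A(Tt)/T$ converges uniformly on $[0,1]$ to a Lipschitz function $\bar{\mathbf A}$. All difference quotients of $\bar{\mathbf A}$ lie in $\mathcal L$.

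Divide $[0,1]$ into $q$ equal intervals. Let $\boldsymbol\Lambda_i\in\mathcal L$ be the slope of the chord of $\bar{\mathbf A}$ over the $i$th interval, and let $a_i$ be the largest deviation of $\bar{\mathbf A}$ from this chord. The sum $a\equiv\sum_ia_i$ is at most the $L^1$-distance between $\bar{\mathbf A}'$ and the step function formed by its averages over the intervals. Thus $a\to0$ as $q\to\infty$.

For fixed $q$, the $i$th part of the batch is $(\boldsymbol\Lambda_i,T/q,\sigma_i)$-regular, with $1\le\sigma_i=a_iT+o(T)$. Clear the parts in succession, each by a shortest schedule. By Theorem 3 and Hölder's inequality, the total number of slots is at most

$$T\big(1+CK^3(La)^{1/9}(1+La)^{8/9}+o(1)\big).$$

For large $q$ this is eventually less than $(1+\delta)T$, a contradiction. □

*Proof of Theorem 4—Claim 1:* Set $T_j\equiv t_j-t_{j-1}$. For every $\delta>0$ and all large $j$, Lemma 2 gives

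$$T_{j+1}\le(1+\delta)T_j+C_\delta\sigma(t_j).$$

Since $T_j\le t_j$ and $\delta$ is arbitrary, $T_{j+1}\le T_j+o(t_j)$. From $t_{j+1}=t_j+T_{j+1}$ we then see that $r\equiv\limsup_jT_j/t_j$ satisfies $r\le r/(1+r)$. Hence $r=0$.

For $t_j\le t\le t_{j+1}$, all cells present arrived during $(t_{j-1},t_{j+1}]$. By (16), their number is $o(t_j)$.

*Claim 2:* Divide the arrival times within a batch by $1+\varepsilon$, and apply Lemma 2 to $(1+\varepsilon)\mathcal L$ with $\delta=\varepsilon/2$. For all large $j$ this gives $T_{j+1}\le\gamma T_j+C'$, with constants $\gamma<1$ and $C'$. Thus $T_j$ and $Q(t)$ are bounded.

For a single matrix we may use Theorem 3 directly, to get

$$T_{j+1}\le1+\frac{T_j}{1+\varepsilon}+CK^3(L\sigma)^{1/9}(T_j+L\sigma)^{8/9}.$$

Young's inequality yields $\limsup_jT_j=O(K^{27}L\sigma\varepsilon^{-9})$. The claim follows, since $Q(t)\le K(T_j+T_{j+1}+L\sigma)$ on $[t_j,t_{j+1}]$ for large $j$.

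*Claim 3:* Here we form batches at deterministic times. Set $s_0\equiv0$ and

$$h_j\equiv1+\big\lfloor\sqrt{s_j\,\sigma(2s_j)}\big\rfloor,\qquad s_{j+1}\equiv s_j+h_j.$$

Then $h_j=o(s_j)$ and $\sigma(2s_j)=o(h_j)$. For large $j$, the batch arriving in $(s_j,s_{j+1}]$ is $(\boldsymbol\Lambda,h_j,\sigma(2s_j))$-regular.

Clear each batch by the scheduler of Theorem 3, as soon as it has arrived and its predecessors have been cleared. The clearing times $U_j$ have finite means and satisfy $\mathbf E[(U_j-h_j)^+]=o(h_j)$. Batch $j$ is completed at time

$$\max_{i\le j}\Big(s_{i+1}+\sum_{m=i}^jU_m\Big)\le s_{j+1}+\max_{i\le j}h_i+\sum_{i\le j}(U_i-h_i)^+.$$

The last two terms have mean $o(s_j)$. Thus, for each $\delta>0$, all cells which arrive by time $(1-\delta)t$ have been transferred by time $t$, with probability tending to one. This proves the claim. □

For the converse, one input sends long bursts while the others rotate rapidly among the outputs.

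**Theorem 5:** Fix an integer $1\le M\le L$ and input rates $\lambda_1,\cdots,\lambda_K$. Assume that for some $k$,

$$\lambda_k+\frac1M\sum_{j\ne k}\lambda_j>1.\tag{17}$$

There are periodic destination sequences, each using outputs $1,\cdots,M$ equally often, with the following property. For any arrival times with these long-run input rates, and for any schedule, even one which anticipates the future, $\liminf_tQ(t)/t>0$.

*Proof:* Let input $k$ send bursts of $m$ cells to outputs $1,\cdots,M$ in cyclic order. Let every other input send single cells to these outputs in cyclic order. Denote by $D_j(t)$ the number of cells transferred from input $j$ in the first $t$ slots.

Cut these slots into periods, ending a period whenever input $k$ completes a burst. There are at most $t/m+1$ periods. Within one period, all the cells transferred from input $k$ go to the same output $\ell$. Any other input which transfers $D$ cells in that period sends at least $D/M-1$ of them to $\ell$. Since output $\ell$ accepts at most one cell per slot, summing over the periods gives

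$$D_k(t)+\frac1M\sum_{j\ne k}D_j(t)\le t+(K-1)\Big(\frac tm+1\Big).$$

Hence $\liminf_tQ(t)/t$ is at least the left-hand side of (17) minus $1+(K-1)/m$. This is positive for large $m$. □

We can now solve two extremal problems.

*Problem A:* Under uniform addressing, that is, $\lambda_{k\ell}=\lambda_k/L$, we seek the input rates $\boldsymbol\lambda\equiv(\lambda_1,\cdots,\lambda_K)$ which can be carried whatever the order of the destinations. Membership in $\mathcal R$ reduces to

$$\varphi(\boldsymbol\lambda)\equiv\Big(1-\frac1L\Big)\max_k\lambda_k+\frac1L\sum_{k=1}^K\lambda_k\le1.\tag{18}$$

By Theorems 4 and 5, condition (18) is both sufficient and necessary.

The mapping $\varphi$ is symmetric and convex, hence Schur-convex. Under the constraints $0\le\lambda_k\le p_k$ and $\sum_k\lambda_k=c$, it is therefore minimized and maximized by the vectors $\mathbf x^-$ and $\mathbf x^+$ of [9], respectively. Balancing the input rates is thus best for the guaranteed throughput of this switch, whereas it is worst for the output queues of [9].

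*Problem B:* We now impose only load constraints, and seek the smallest speedup which guarantees full throughput. Each external line carries one cell per unit of time. A switch with *speedup* $S$ executes $S$ slots per unit of time, and holds the transferred cells in output buffers. The traffic is *admissible* if it conforms, in the time scale of the lines, to the set of nonnegative matrices whose row and column sums are at most one. For such traffic, rate stability of the input queues implies that of the output buffers, because each output then receives at most $t-s+o(t)$ cells during $(s,t]$, uniformly in $s\le t$.

**Theorem 6:**

1) Assume that $0<\alpha,\beta\le c$. If (2) holds, then the gated scheduler is rate stable for all traffic conforming to $\mathcal L(\alpha,\beta;c)$. If $c\le K\alpha$ and $c/\beta$ is an integer not exceeding $L$, then (2) is also necessary for any scheduler to have this property.

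2) Set $N\equiv\min(K,L)$. If $S\ge2-1/N$, then the gated scheduler is rate stable for all admissible traffic. If $S<2-1/N$, then there is admissible traffic, with constant envelope and all port loads below one, for which the backlog grows linearly under every schedule.

*Proof—Claim 1:* Sufficiency follows from Theorems 2 and 4. For necessity, give input $1$ the rate $\alpha$, and divide $c-\alpha$ among the other inputs so that none receives more than $\alpha$. Spread each input uniformly over $M\equiv c/\beta$ outputs. The resulting matrix lies in $\mathcal L(\alpha,\beta;c)$, and for $k=1$ the left-hand side of (17) equals $\alpha+\beta-\alpha\beta/c$. Theorem 5 therefore applies whenever (2) fails.

*Claim 2:* With time measured in slots, admissible traffic conforms to $\mathcal L(1/S,1/S;N/S)$. For these parameters, (2) reads $S\ge2-1/N$, and Claim 1 gives rate stability.

If $S<2-1/N$, choose $\rho<1$ such that $\rho(2-1/N)>S$. Let $N$ of the inputs receive evenly spaced cells at rate $\rho/S$ per slot, and apply Theorem 5 with $M=N$. The destination sequences are periodic, so the envelope is constant, and every port has load at most $\rho$. □
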